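# Efficient PAC Learning Equals Exact Learning with Inverse-Polynomial Abstention

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a model of *Reliably Exact* (RExact) learning. As in the Exact model, the only labeled data are adversarial counterexamples, and the final hypothesis must be wrong nowhere. However, each hypothesis may abstain on an $\epsilon$ fraction of an unknown distribution, from which the learner draws unlabeled instances. We prove that a class over $\{0,1\}^n$ is RExact learnable in polynomial time if and only if it is PAC learnable in polynomial time. The conversion is black-box and improper, and it uses $\mathrm{poly}(n)\,\epsilon^{-1-\alpha}$ counterexamples for any fixed $\alpha>0$. If one-way functions exist, the exponent cannot be brought below 1. If abstention must be negligible, the model becomes the Exact model.

The same algorithm predicts on-line when an adversary injects correctly labeled instances into a stream from an unknown distribution. Over $T$ rounds, its mistakes and its abstentions on uninjected rounds total $T^{1/2+\alpha}$ in expectation, up to a factor polynomial in the dimension. This holds in polynomial time against adaptive adversaries for every efficiently PAC learnable class over $\{0,1\}^n$. It also holds, with no time bound, against oblivious adversaries for every class of finite VC dimension, where the exponent $1/2$ is known to be necessary.

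## 1 Introduction

Suppose we have a PAC learning algorithm for a class $C$ and want a circuit for some $f\in C$ that never gives a wrong answer. A verifier will inspect each design and report an input on which it fails, but we have no control over which input is reported. Does the PAC algorithm help?

If the circuit must answer on every input, this is Angluin's Exact model [1], and in general the answer is no. Blum [3] showed that if one-way functions exist, some efficiently PAC learnable class is not efficiently Exact learnable. Bshouty, Jackson and Tamon [6] explored the space between the two models by weakening the verifier, so that counterexamples are drawn at random. Their PAExact model, which tolerates negligible error, was later shown to equal PAC [5]. Their PExact model, which tolerates none, was shown to equal Exact [9]. Neither result extracts from a PAC learner any guarantee against an adversarial verifier.

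We leave the verifier fully adversarial and let the circuit say "don't know" on an $\epsilon$ fraction of the input distribution. This limit applies to every circuit submitted, so each one could be deployed while it awaits a counterexample. We call the resulting model RExact. Our main result (Theorem 5) is that **every efficient PAC learner over $\{0,1\}^n$ can be converted into an efficient RExact learner**. No labeled random examples are needed. Thus the computational gap between Exact and PAC can always be confined to an inverse-polynomial fraction of the distribution, and the hypothesis itself identifies that fraction.

Two further results show that this is close to the limit. Negligible abstention already implies Exact learnability (Theorem 6). Also, if one-way functions exist, the nearly linear dependence of our counterexample bound on $1/\epsilon$ is necessary (Theorem 8). Figure 1 places these results among the earlier ones.

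| Counterexamples | Inverse-polynomial tolerance | Negligible tolerance | No tolerance |
|---|---|---|---|
| Random; errors tolerated | PAC | PAExact = PAC [5] | PExact = Exact [9] |
| Adversarial; abstentions tolerated | **RExact = PAC** (Theorem 5) | **Equals Exact** (Theorem 6) | Exact |

*Figure 1: Summary of results for polynomial-time, distribution-free learning.*

Abstention has been studied in several related settings. Rivest and Sloan [18] asked for hypotheses that are never wrong and rarely abstain. From random examples alone this is infeasible even for singletons, whose one positive instance need never be seen. Queries with partial hypotheses were studied by Maass and Turán [17], without a limit on abstention. Goldwasser *et al.* [12] allow abstention on an adversarial test set with no feedback. Kalai and Kanade [16] showed that doing so efficiently is equivalent to a one-sided form of agnostic learning.

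The closest work is that of Goel, Hanneke, Moran and Shetty [10], in which an adversary injects instances into a random stream of length $T$. For VC dimension $V$ and a known distribution they obtain total error $O(V^2\log T)$, with no guarantee on running time. For an unknown distribution, Edelman and Goel [8] proved a lower bound of $\Omega(\sqrt T)$. Yu and Blanchard [21] proved an upper bound of $\tilde O(T^{3/4})$ for every VC class against oblivious adversaries. Our algorithm lowers that exponent to $1/2+\alpha$ for every $\alpha>0$. On the Boolean cube it also handles adaptive adversaries, and it is efficient whenever the PAC learner is (Theorem 9).

The proof starts from Vadhan's observation [20] that a PAC learner can tell correct labels from random ones. We fill a table with unlabeled instances under both possible labels, so that a random selection from the table is rejected. We make a prediction only when a counterexample to it could overwrite many entries without noticeably lowering the rejection probability. A table consisting of correct examples would be accepted, so some original entries must survive. The hypothesis answers on almost all of the survivors. Since the set of survivors only shrinks, a bounded number of such tables covers almost everything.

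Random labels on unlabeled data were used for on-line learning by Kakade and Kalai [15]. The principle of predicting only when a mistake would make progress appears in [10]. The overwriting argument is the new ingredient here.

## 2 Preliminaries

Except in Theorem 9(b), the instance space is $X=\{0,1\}^n$ and the target $f$ belongs to a class $C=\cup_n C_n$ of Boolean functions of size polynomial in $n$. Hypotheses are circuits and need not belong to $C$. Algorithms may be randomized, and they always halt within their time bounds. An *example* is a pair $(x,b)\in X\times\{0,1\}$. It is *correct* if $b=f(x)$.

A PAC learner receives correct examples whose instances are drawn from an unknown distribution $D$. With probability at least $1-\delta$ it outputs a hypothesis of error less than $\epsilon$. An Exact learner submits hypotheses to a teacher, who returns a counterexample whenever one exists. With probability at least $1-\delta$ it reaches a hypothesis equivalent to $f$. We write $\mathbf{PAC}$ and $\mathbf{Exact}$ for the sets of classes learnable in these models in time polynomial in $n$, $1/\delta$ and, for PAC, $1/\epsilon$.

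A *partial hypothesis* is a circuit $h:X\to\{0,1,*\}$. It *abstains* on $x$ if $h(x)=*$. It is *$\epsilon$-useful* for $D$ if $D(h=*)\le\epsilon$. A *counterexample* to $h$ is an $x$ with $h(x)=1-f(x)$. Given $h$, a teacher returns a counterexample, or says "yes" if there is none. The teacher is computationally unbounded, and its choice may depend on $f$, $D$ and all hypotheses submitted so far.

**Definition 1** (*RExact learnable*) *A class $C$ is efficiently RExact learnable if there is an algorithm with the following property for every $f\in C_n$, every distribution $D$, every teacher and all $\epsilon,\delta\in(0,1)$. Given unlabeled instances drawn from $D$, it runs in time polynomial in $n$, $1/\epsilon$ and $1/\delta$. With probability at least $1-\delta$, all hypotheses it submits are $\epsilon$-useful and the last one is answered "yes."*

We write $\mathbf{RExact}$ for the set of such classes. It matters that all the hypotheses be useful: one that answers on a single instance would act as a membership query.

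**Example 1** In Blum's class [3], each instance has an index, and each index has at most one positive instance. From a positive instance of index $i$ one can compute $f$ on all indices $j\ge i$. A teacher who reveals the positive instances in decreasing order defeats every efficient Exact learner.

An RExact learner can first sample enough instances to hit every interval of indices of probability greater than $\epsilon$. Let $i$ be the least index of a counterexample so far (initially $\infty$). Let $i'$ be the largest sampled index below $i$ ($-\infty$ if there is none). The learner computes $f$ from index $i$ upward, abstains strictly between $i'$ and $i$, and predicts 0 elsewhere. Each counterexample reduces the number of sampled indices below $i$, so there are no more counterexamples than samples.

A general PAC learner offers no such ordering. We will use only the following consequence of having one.

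**Definition 2** (*Tester*) *A tester of length $K$ for $C_n$ is a randomized algorithm that accepts or rejects a sequence of $K$ examples, subject to two conditions.*

- *If the sequence is consistent with a member of $C_n$, it is rejected with probability at most $1/8$.*
- *For any $K$ instances, not necessarily distinct, with independent uniform labels, the sequence is rejected with probability at least $7/8$.*

## 3 Containment Results

We first check that the new model lies between the two standard ones.

**Theorem 1** $\mathbf{Exact}\subseteq\mathbf{RExact}\subseteq\mathbf{PAC}$.

**Proof** An Exact learner never abstains, which gives the first containment.

For the second, run the RExact learner with parameters $\epsilon/2$ and $\delta/2$, and let $p$ bound its number of queries. For each query, draw $\lceil(2/\epsilon)\ln(2p/\delta)\rceil$ labeled examples and return a counterexample from among them. If there is none, stop and output the hypothesis with $*$ replaced by 0.

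This simulation is a prefix of a run with a legal teacher. So with probability at least $1-\delta/2$ it stops at an $(\epsilon/2)$-useful hypothesis. The probability that it stops at a hypothesis whose counterexamples have measure at least $\epsilon/2$ is at most $\delta/2$. □

For the converse we need a tester. The next lemma is due to Vadhan [20], and we include a proof to fix the parameters.

**Lemma 2** *Suppose an efficient PAC learner for $C$ uses at most $m=m(n)\ge4$ examples when $\epsilon=1/4$ and $\delta=1/8$. Then $C_n$ has a polynomial-time tester of length $K=8m$.*

**Proof** Run the learner on $m$ entries chosen independently and uniformly from the sequence. Accept if it returns a circuit that disagrees with at most $2m$ of the $8m$ entries. The first condition is the PAC guarantee for the uniform distribution on the entries.

For the second condition, at least $7m$ labels are unseen, and these are independent of the circuit. By Hoeffding's inequality, the circuit disagrees with at most $2m$ of them with probability at most $e^{-9m/14}<1/8$. □

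We now describe the basic data structure. Fix a tester of length $K$ and an integer $\sigma\ge1$. Let $x_1,x_2,\dots$ be unlabeled instances. We call their subscripts *positions*.

A *table* on a nonempty set $Y$ of positions has $K$ columns. Each column has one *slot* for every pair $(y,b)\in Y\times\{0,1\}$. Initially that slot is *open* and contains the example $(x_y,b)$. Later it may be overwritten with a correct example, after which it is permanently *closed*. The table *holds* position $y$ as long as at least one of the $2K$ slots belonging to $y$ is open.

Choose one slot from each column, independently and uniformly, and give their contents to the tester. Let $\Phi$ be the probability of rejection. For an arbitrary example $u$, let $g_j(u)$ be the probability of rejection when the $j$th entry is replaced by $u$. The function $g_j$ depends only on the other columns, and
$$\Phi=\frac1{2|Y|}\sum_{s\text{ in column }j}g_j(\text{content of }s).\tag{1}$$

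The algorithm will use estimates $\hat g_j$ of these functions, called *scores*. The scores are *accurate* if $|\hat g_j(u)-g_j(u)|\le 1/(8K)$ for all $u$.

Suppose column $j$ has an open slot. Its *batch* consists of the $\sigma$ open slots whose contents have the lowest scores, or of all its open slots if fewer remain. Ties are broken arbitrarily. Its *threshold* is the largest score in the batch. The column *admits* an example $u$ if $\hat g_j(u)$ is at least the threshold. A column with no open slot admits nothing.

An *update* takes a correct example admitted by a column and writes it into every slot of that column's batch. Scores may be recomputed between updates.

**Lemma 3** *Suppose every update to a table on $Y$ is made with accurate scores. Then the table always holds at least $|Y|/(2K)$ positions. If $|Y|\ge\sigma$, it receives at most $3K|Y|/\sigma$ updates.*

**Proof** Initially the $K$ selected examples have independent uniform labels, so $\Phi\ge7/8$.

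When an update replaces $u'$ by $u$ in column $j$, we have $\hat g_j(u)\ge\hat g_j(u')$. Hence $g_j(u)\ge g_j(u')-1/(4K)$. By (1), the update lowers $\Phi$ by at most $1/(8K|Y|)$ for each slot it closes. There are $2K|Y|$ slots, and each is closed at most once. Therefore $\Phi\ge5/8$ at all times.

Now suppose $z$ slots are open. If all $K$ selected slots are closed, the tester receives only correct examples. By the union bound,
$$\frac58\le\Phi\le\frac18+\frac{z}{2|Y|}.$$
So $z\ge|Y|$. Each position has $2K$ slots, which proves the first claim.

Each column receives at most $\lceil2|Y|/\sigma\rceil$ updates. This is at most $3|Y|/\sigma$ when $|Y|\ge\sigma$. □

A single table may end up holding only a small share of its positions. We therefore collect the positions that have been released and build new tables on them. To keep the number of tables small, we arrange them in levels and rebuild periodically, in the spirit of Bentley and Saxe [2]. One level suffices for a polynomial bound, and further levels improve the exponent of $1/\epsilon$.

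The algorithm appears in Figure 2. It processes a sequence of *events*. Each event is either the arrival of an unlabeled instance or a counterexample to the current hypothesis. Its parameters are a bound $M$ on the number of arrivals, integers $L\ge1$ and $B\ge2$, and a confidence $\delta$. Put
$$R=2KBL,\qquad \sigma=\left\lceil\frac{M}{KRB^L}\right\rceil,\qquad Q=3K^2R\,B^L(2K+1)^L,$$
$$N=\left\lceil32K^2\ln\frac{2^{n+2}KR(M+Q)}{\delta}\right\rceil .$$

Each table has a level in $\{1,\dots,L\}$. For $0\le\ell\le L$, let $M_\ell=M/B^\ell$, and let $F_\ell$ be the set of positions that have arrived and are held by no table of level at most $\ell$. In particular, $|F_0|\le M_0$.

---

**Input:** A tester of length $K$; parameters $M,L,B,\delta$; a sequence of events.

**Output:** A partial hypothesis $h$ after each event.

1. Start with no tables and with $h\equiv *$.
2. **for** each event
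3. &emsp; If it is an arrival, give the instance the next position.
4. &emsp; If it is a counterexample $x$, update the column responsible for $h(x)$ with $(x,f(x))$.
5. &emsp; If $|F_\ell|>M_\ell$ for some $\ell$, take the least such $\ell$. Delete all tables of level greater than $\ell$, and create a table of level $\ell$ on $F_\ell$.
6. &emsp; For each column $j$ of each table, draw $N$ fresh trials. A trial consists of a uniform entry from each other column of that table and coins for the tester. Let $\hat g_j(u)$ be the fraction of trials that reject when $u$ is the $j$th entry.
7. &emsp; Define $h(x)$ by finding the first column and label $b$ such that the column admits $(x,b)$. That column is responsible for $h(x)$, and $h(x)=1-b$. If there is no such pair, $h(x)=*$.
8. **end for**

*Figure 2: Building partial hypotheses from a tester.*

---

Line 4 is a legal update. Indeed, if $h(x)=1-b$ is wrong, then the admitted example $(x,b)$ is correct. The algorithm *gives up* if, after line 5, it has more than $R$ tables or has received more than $Q$ counterexamples.

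A hypothesis is specified by the trials and thresholds of at most $KR$ columns. It does not contain the tables themselves. With a polynomial-time tester it is therefore a circuit described by
$$d=KRN\cdot\mathrm{poly}(n)\tag{2}$$
bits. This length grows only logarithmically with $M$.

The next lemma makes no distributional assumption.

**Lemma 4** *Let $f\in C_n$, and let the events be chosen adaptively, with at most $M$ arrivals. With probability at least $1-\delta$, the algorithm of Figure 2 never gives up, and each of its hypotheses abstains at no more than $2M/B^L$ of the positions that have arrived.*

**Proof** Line 6 is executed at most $M+Q$ times, each time for at most $KR$ columns. Conditioned on the past, a given score misses its mean by more than $1/(8K)$ with probability at most $2e^{-N/(32K^2)}$. There are $2^{n+1}$ examples. By the union bound, all scores are accurate with probability at least $1-\delta$. Assume that they are.

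We record two invariants. First, different tables hold disjoint sets of positions. This is because a table's set only shrinks, and a new table is built on positions held by no surviving table. Second, after line 5 we have $|F_\ell|\le M_\ell$ for every $\ell$. A creation at level $\ell$ empties $F_\ell,\dots,F_L$, and the earlier sets already satisfy their bounds.

*Number of tables.* Fix a level $\ell$. Divide the run into phases, starting a new phase whenever a table of level less than $\ell$ is created. A phase begins with no table of level $\ell$, and no such table is deleted during it.

Consider the moment just after a table of level $\ell$ is created. The tables of level $\ell$ created in this phase hold disjoint subsets of $F_{\ell-1}$, and $|F_{\ell-1}|\le M_{\ell-1}$. By Lemma 3, the sets $Y$ on which they were created satisfy
$$\sum|Y|\le2KM_{\ell-1}.\tag{3}$$
Each has $|Y|>M_\ell$, so there are fewer than $2KB$ of them. Hence there are never more than $R$ tables in all.

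*Number of counterexamples.* Let $W_\ell$ be the sum of $|Y|$ over all tables ever created at level $\ell$. Every table of level less than $\ell$ has $|Y|>M_{\ell-1}$. So level $\ell$ has at most $1+(W_1+\dots+W_{\ell-1})/M_{\ell-1}$ phases, and (3) gives
$$W_\ell\le2K\,(M+W_1+\dots+W_{\ell-1}).$$
By induction, $M+W_1+\dots+W_L\le(2K+1)^LM$.

Every table has $|Y|>M_L$, and so $|Y|\ge\sigma$ because $|Y|$ is an integer. Each counterexample causes one update. By Lemma 3, the number of counterexamples is at most
$$\frac{3K}{\sigma}(2K+1)^LM\le Q.$$
Thus the algorithm never gives up.

*Abstentions.* At most $M/B^L$ positions are held by no table. Any other position $y$ has an open slot, which contains $(x_y,b)$ for some $b$. If $h(x_y)=*$, the column of that slot does not admit its content. In each column, at most $\sigma-1$ open slots have a score below the threshold. So $h$ abstains at no more than $KR(\sigma-1)\le M/B^L$ held positions. □

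**Theorem 5** *Let $C$ be efficiently PAC learnable, with $m$ as in Lemma 2. For every fixed integer $L\ge1$, $C$ has an efficient RExact learner that receives*
$$O\!\left(m^{L+3}\,\epsilon^{-1-1/L}\right)$$
*counterexamples, where the constant depends only on $L$. In particular,*
$$\mathbf{RExact}=\mathbf{PAC}.$$

**Proof** Use the tester of Lemma 2, confidence $\delta/2$, and $B=\lceil(4/\epsilon)^{1/L}\rceil$. Then
$$Q=6K^3L(2K+1)^LB^{L+1}$$
has the stated order and does not depend on $M$.

Choose $M\ge(8/\epsilon)(d+\ln(2/\delta))$, with $d$ as in (2). Since $d$ is logarithmic in $M$, we may take $M$ polynomial in $n$, $1/\epsilon$ and $\log(1/\delta)$. Draw $M$ instances from $D$ and present them as arrivals. From then on, submit each hypothesis to the teacher and pass its counterexample to the algorithm. The running time is polynomial.

By Lemma 4, with probability at least $1-\delta/2$ the teacher says "yes" after at most $Q$ counterexamples, and every submitted hypothesis abstains on at most $\epsilon M/2$ of the sampled instances.

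A fixed hypothesis that is not $\epsilon$-useful abstains this rarely with probability at most $e^{-\epsilon M/8}$, by the Chernoff bound. There are at most $2^d$ possible hypotheses, and $2^de^{-\epsilon M/8}\le\delta/2$. So with probability at least $1-\delta$ the run meets Definition 1. The equality now follows from Theorem 1. □

Replacing $*$ by 0 and by 1 in the final hypothesis gives circuits with $h_0\le f\le h_1$ on *every* input and $D(h_0\ne h_1)\le\epsilon$.

With random counterexamples, inverse-polynomial error can be improved to negligible error [5]. The next theorem shows that the corresponding improvement for abstention would take us all the way to Exact learning.

**Theorem 6** *Let $\epsilon(n)=n^{-\omega(1)}$. A class $C$ has a learner that meets Definition 1 for $\epsilon=\epsilon(n)$ in time polynomial in $n$ and $1/\delta$ if and only if $C\in\mathbf{Exact}$.*

**Proof** An Exact learner meets the definition for every $\epsilon$. Conversely, let $\mathcal A$ be the given learner with $\delta=1/10$, and let $p=p(n)$ bound its running time. We may assume $\epsilon(n)<1/(10p)$, since the finitely many other values of $n$ can be handled by memorization.

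A *blind* run of $\mathcal A$ is one in which every request for an instance is answered with $0^n$. Say that a run *fails at $x$* if one of its hypotheses abstains on $x$, or if it halts without hearing "yes."

Fix $x$, and let $D$ produce $x$ with probability $1/(10p)$ and $0^n$ otherwise. An $\epsilon$-useful hypothesis for $D$ cannot abstain on $x$. Also, a run under $D$ coincides with a blind run with probability at least $9/10$. So, against any teacher, a blind run fails at $x$ with probability at most $1/5$.

Now run $k=n+\lceil\log_2(1/\delta)\rceil$ independent blind copies, regarding a halted copy as abstaining everywhere. Submit the total hypothesis that follows the first copy that does not abstain, and is 0 if all abstain. Pass each counterexample to the copy that was followed. The copies can receive at most $kp$ counterexamples. Hence we reach $f$ unless there is an $x$ at which all copies fail.

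Fix $x$ again. Given the transcript of copy $i$ so far, let $w_i$ be the largest conditional probability, over teachers, that its run fails at $x$. Initially $w_i\le1/5$. Conditioned on all the transcripts, the coins of the copies remain independent. One more exchange with copy $i$ cannot increase $w_i$ in expectation, and it leaves the other values unchanged. Thus $\prod_iw_i$ is a supermartingale, and all copies fail at $x$ with probability at most $5^{-k}$. A union bound over $x$ finishes the proof. □

## 4 Separation Results

By Theorem 5 and Blum's separation [3], $\mathbf{RExact}\ne\mathbf{Exact}$ if one-way functions exist. In this section we show that, under the same assumption, the exponent in Theorem 5 cannot be brought below 1.

Like Blum, we use the tree of keys of Goldreich, Goldwasser and Micali [11]. In our setting a key cannot be written inside an instance, since unlabeled samples would reveal it. We encode it instead in a small set of instances that are forced to be negative. Hiding a key in a concept by means of a code goes back to Decatur, Goldreich and Ron [7].

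**Lemma 7** *There is a polynomial $r(n)$ and, for all large $n$, a family of sets $A(\kappa)\subseteq X$ indexed by $\kappa\in\{0,1\}^n$, with the following properties.*

1. *Given $x$ and $\kappa$, membership of $x$ in $A(\kappa)$ is decidable in polynomial time.*
2. *For each $x$ and uniformly random $\kappa$, $\Pr[x\notin A(\kappa)]\le1/n^2$.*
3. *Given $W\subseteq X$ with $|W|\ge r(n)$, at most $r(n)$ keys satisfy $W\subseteq A(\kappa)$. They can be listed in time polynomial in $n$ and $|W|$.*

**Proof** We use the following case of the extractor theorem of Guruswami, Umans and Vadhan [13]. There is an integer $c$ such that for every even $k\le n$ there is a polynomial-time map $E:\{0,1\}^n\times\{0,1\}^t\to\{0,1\}^{k/2}$ with $2^t\le n^c$. Whenever $x$ is uniform on a set of size at least $2^k$ and $s$ is uniform, $E(x,s)$ is within statistical distance $1/(8n)$ of uniform.

Let $q$ be the power of 2 with $n^{c+2}\le q<2n^{c+2}$. Take $k=4\log_2q$ and $r(n)=(2n^{c+2})^4$, and regard the outputs of $E$ as points of $\mathbb F_q^2$. Split $\kappa$ into blocks of $\log_2q$ bits, padding the last. Let $p_\kappa$ be the polynomial with these coefficients, constant term first. Its degree is less than $n$, and it determines $\kappa$. Define
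$$A(\kappa)=\{x:\text{no point }E(x,s)\text{ lies on the graph of }p_\kappa\}.$$

Property 1 is clear. For random $\kappa$ the constant term is uniform, so each point lies on the graph with probability $1/q$. This gives property 2.

For property 3, let $Z$ be the set of points not of the form $E(x,s)$ with $x\in W$. Then $|Z|\le q^2/(8n)$. Moreover, $W\subseteq A(\kappa)$ exactly when the graph of $p_\kappa$ lies in $Z$.

Following Sudan [19], find a nonzero polynomial $P(u,w)$ that vanishes on $Z$, has degree less than $q/2$ in $u$, and has degree at most $q/(2n)$ in $w$. One exists because there are more than $q^2/(4n)$ coefficients. If the graph of $p_\kappa$ lies in $Z$, then $P(u,p_\kappa(u))$ has $q$ roots and degree less than $q$. It is therefore zero, and $w-p_\kappa(u)$ divides $P$. There are at most $q/(2n)$ such factors. We find them by factoring $P$ and then check each one. □

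**Theorem 8** *If one-way functions exist, there is a class $C\in\mathbf{PAC}$ with $|C_n|\le2^n$ and the following property. Fix an integer $a\ge1$, and run any efficient RExact learner for $C$ with $\epsilon=n^{-a}$ and $\delta=1/10$. For all large $n$, some target, distribution and teacher force at least $1/(4\epsilon)$ counterexamples in expectation.*

**Proof** By [14], there is a pseudorandom generator $G(\kappa)=G_0(\kappa)G_1(\kappa)$ from $n$ bits to $2n$ bits. For a string $v$ of length at most $n$, let $X_v$ be the set of instances with prefix $v$.

We define functions $f_{v,\kappa}$ on $X_v$. If $|v|=n$, the value is the first bit of $\kappa$. Otherwise,
$$f_{v,\kappa}(x)=\begin{cases}f_{v0,G_0(\kappa)}(x)&\text{if }x\in X_{v0},\\ f_{v1,G_1(\kappa)}(x)\wedge[x\in A(G_0(\kappa))]&\text{if }x\in X_{v1}.\end{cases}$$
For large $n$, let $C_n$ consist of these functions with $v$ empty. For the remaining $n$, let it contain only the zero function. The root key of a target $f$ determines keys $\kappa_v$ by the rule $\kappa_{vb}=G_b(\kappa_v)$.

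*PAC learnability.* By the Occam bound [4], it suffices to find in polynomial time a consistent circuit of size $\mathrm{poly}(n)$, whatever the sample size. We walk down from the root. At node $v$ we maintain a set $U$, initially $X$, with two properties: every positive sample point in $X_v$ lies in $U$, and $f=f_{v,\kappa_v}$ on $X_v\cap U$. Let $W$ be the set of positive sample points in $X_{v1}$.

If $|W|<r(n)$, define the hypothesis on $X_{v1}$ to be the indicator of $W$, and move to $v0$.

Otherwise, list the set $\Lambda$ of keys $\kappa$ with $W\subseteq A(\kappa)$. It contains $\kappa_{v0}$. Choose $\kappa\in\Lambda$ such that $f_{v0,\kappa}(x)\wedge[x\in U]$ is consistent with the sample on $X_{v0}$. The key $\kappa_{v0}$ is one such choice. Use this function as the hypothesis on $X_{v0}$, replace $U$ by $U\cap\bigcap_{\kappa'\in\Lambda}A(\kappa')$, and move to $v1$.

Both steps preserve the two properties. At the leaf we memorize the label if it occurs in the sample. Each of the $n$ steps adds polynomially many gates, as required.

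*The lower bound.* Let $D$ be uniform on the first $J=n^a-1$ strings in lexicographic order. Each has probability greater than $\epsilon$, so a useful hypothesis abstains on none of them. Choose the root key uniformly, and let the teacher always return the least counterexample.

For $x$ in the support of $D$, consider the first hypothesis in the run that has no counterexample before $x$. Let $\hat f(x)$ be its value at $x$. If it abstains there, or if no such hypothesis is submitted, let $\hat f(x)=0$. In a successful run, every $x$ with $\hat f(x)\ne f(x)$ is returned as a counterexample.

The *left keys* of $x$ are the keys $\kappa_{v0}$ for which $v1$ is a prefix of $x$. They allow $f(y)$ to be computed efficiently for every $y<x$. So $\hat f(x)$ can be computed from them in polynomial time by simulating the learner. Also, $f(x)$ is the first bit of $\kappa_x$ if $x\in A(\kappa)$ for every left key $\kappa$, and is 0 otherwise.

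Draw $x$ from $D$. By the hybrid argument along the path to $x$ [11], the left keys together with $\kappa_x$ are computationally indistinguishable from independent uniform strings, even given $x$.

Suppose we compute $\hat f(x)$ and $f(x)$ from such uniform strings. By Lemma 7, $x$ lies in all the required sets with probability at least $1-1/n$. In that case $f(x)$ is a fair bit independent of $\hat f(x)$. So the two values differ with probability at least $(1-1/n)/2$. It follows that with the real keys they differ with probability at least $2/5$ for large $n$.

The run is unsuccessful with probability at most $1/10$. Hence the expected number of counterexamples is at least $(2/5-1/10)J\ge1/(4\epsilon)$ for large $n$. Some fixed root key achieves this expectation. □

Since $a$ is arbitrary, no polynomial-time learner for this class has a counterexample bound of the form $\mathrm{poly}(n)\,\epsilon^{-\beta}$ with $\beta<1$. The obstacle is purely computational: the halving algorithm learns the class exactly with at most $n$ counterexamples.

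## 5 Relaxing Sample Access and On-line Prediction

So far the learner has had a trusted source of unlabeled instances. Lemma 4 does not require one, and this lets us treat the injection model of Goel *et al.* [10] with an unknown distribution.

In that model a target $f$ and a distribution $D$ are fixed, and there are $T$ rounds. In each round an adversary either injects an instance of its choice or lets a fresh instance be drawn from $D$. Rounds of the second kind are *clean*. The learner is not told which rounds are clean. It predicts 0, 1 or $*$, and then learns the correct label. It is charged for every mistake, but for abstentions only on clean rounds.

An *adaptive* adversary may use the whole history. An *oblivious* one fixes the injected rounds and instances in advance. On general domains we make the usual measurability assumptions.

**Theorem 9** *Fix an integer $L\ge1$. Let $T\ge2$ and $1/T\le\epsilon\le1$. The following predictors need no knowledge of $D$ and no advance samples.*

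*(a) Let $C\in\mathbf{PAC}$, with $m$ as in Lemma 2. There is a predictor running in time $\mathrm{poly}(n,T)$ that, against any adaptive adversary, makes $O(m^{L+3}\epsilon^{-1-1/L})$ mistakes. Its expected number of clean abstentions is at most*
$$O(\epsilon T\log T)+\epsilon^{-1/L}\,\mathrm{poly}(n,\log T).$$

*(b) Let $C$ have VC dimension $V\ge1$ over an arbitrary domain. Against oblivious adversaries, the same bounds on mistakes and abstentions hold with $V$ in place of both $m$ and $n$. No bound on running time is claimed.*

**Proof** Run the algorithm of Figure 2 with $M=T$, $\delta=1/T$ and $B=\lceil(4/\epsilon)^{1/L}\rceil$. In each round, predict with the current hypothesis. If the prediction is wrong, present the instance as a counterexample. Then, in every case, present it as an arrival. If the algorithm gives up, abstain from then on. There are at most $Q+1$ mistakes.

For (a) we use the tester of Lemma 2, and each hypothesis is described by $d$ bits as in (2).

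For (b) we make three changes.

- Let $K=10V$, and let the tester reject exactly the sequences that are inconsistent with $C$. By Sauer's lemma, random labels are accepted with probability at most $(10e)^V2^{-10V}<1/8$.
- Replace $2^n$ by $T$ in the definition of $N$. The proof of Lemma 3 uses accuracy only for contents of slots and for counterexamples, and their instances all occur in the stream. Since the adversary is oblivious, the stream is independent of the algorithm's coins. We may therefore condition on it and take the union bound in Lemma 4 over just $2T$ examples.
- Describe a hypothesis by naming each instance in its trials by its round number. This takes $d=O(K^2RN\log T)$ bits and names at most $d$ rounds.

In both cases $d$ is at most $\epsilon^{-1/L}$ times a polynomial in $\log T$ and in $n$ or $V$. By Lemma 4, with probability at least $1-1/T$ every hypothesis abstains on at most $\epsilon T/2$ of the earlier instances. In particular it abstains on at most that many earlier clean instances.

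Think of the clean instances as an independent sequence drawn in advance and revealed one at a time. For $d<i<T$, put
$$p_i=\frac{\epsilon T+8d+16\ln T}{i-d}.$$

Fix $i$ and a description. In case (a) the description determines a hypothesis $h$. In case (b) it determines $h$ once we condition on the instances in the named rounds. Either way, at least $i-d$ of the first $i$ clean instances are independent draws from $D$ that are also independent of $h$.

Suppose $D(h=*)>p_i$. By the Chernoff bound, $h$ abstains on at most $\epsilon T/2$ of these instances with probability at most $e^{-d}T^{-2}$. Summing over all $i$ and all $2^d$ descriptions, the probability that this ever happens is at most $1/T$.

So, except with probability $2/T$, the hypothesis used in clean round number $i+1$ has $D(h=*)\le p_i$ for every $i>d$. The instance of that round is independent of the history. Hence the expected number of clean abstentions is at most
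$$(d+1)+\sum_{d<i<T}p_i+2=O\big((\epsilon T+d+\log T)\log T\big).\qquad\square$$

Taking $\epsilon=T^{-1/2}$ bounds the expected total error by $T^{1/2+1/L}$ times a polynomial in $n$ or $V$.

Part (b) also gives the whole trade-off between the two kinds of error, up to an arbitrarily small power of $T$. Fix $V$ and $0<a<1$, and take $\epsilon=T^{-a}$ with $L$ large. For any $\alpha>0$ we obtain $O(T^{a+\alpha})$ mistakes and $\tilde O(T^{1-a})$ expected clean abstentions. Yu and Blanchard [21] obtain $O(T^{3a})$ mistakes at this level of abstention. They also give a class of VC dimension 1 on which every learner, against some oblivious adversary, has at least $T^a/32$ expected mistakes or at least $T^{1-a}/2$ expected clean abstentions.

## 6 Further Work

Several questions remain open.

- Can the counterexample bound of Theorem 5 be reduced to $\mathrm{poly}(n)/\epsilon$, matching Theorem 8?
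- The tester is run on invented labels, so it cannot answer membership queries. Is there an analogue of Theorem 5 for PAC learners that make such queries?
- Theorem 9 handles adaptive adversaries only when instances have bounded length. It does not settle the question of [21] about adaptive adversaries for arbitrary VC classes.
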